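\documentclass[letterpaper]{article}
\usepackage{times,natbib,xspace}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\np}{\textbf{NP}}
\newcommand{\poly}{\textbf{P}}
\newcommand{\ssbm}{\textsc{ssbm}\xspace}
\newcommand{\fixed}{\textsc{ssbm-fixed}\xspace}
\newcommand{\LLH}{\mathit{LLH}}
\newcommand{\OPT}{\mathit{OPT}}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}

\title{One Vertex per Block: A Shorter Proof that\\
Shared Stochastic Block Models are Hard to Fit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A shared stochastic block model describes several graphs by block
models that have $s$ blocks in common. Kumpulainen, Dalleiger, Vreeken,
and Tatti showed that fitting it is \np-hard and inapproximable for two
graphs, whether or not the partitions are given. How little is needed
to see this? We shorten their proof to one paragraph. When every block
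is a single vertex, the two fitting problems coincide, and a perfect
fit is an induced subgraph isomorphism. No analysis of the optimal
parameters is required. We also note that the original reduction
tacitly needs non-empty blocks. A second use of the same paragraph
removes this assumption and gives hardness for planar graphs of maximum
degree three.
\end{abstract}

\section{Introduction}

Two networks can be organized alike even if they differ in size and
have no vertex in common. To describe such similarities,
\citet{kumpulainen} fit a Stochastic Block Model (SBM) to each network
and require the models to agree on $s$ blocks. Their main theorem says
that the best log-likelihood cannot be efficiently approximated within
any constant factor unless $\poly=\np$. This holds both when the
partitions must be found and when they are given.

Their proof asks whether the log-likelihood can reach $0$ on an
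instance built from the clique problem. To extract a clique from such a
fit, they argue that the parameters are binary, collect and count the
vertices in the shared blocks, and apply the closed form of the shared
maximum-likelihood estimator to exclude the value $0$. They then adapt
the construction to given partitions.

In this note, we keep their choice of cliques and their gap at $0$, and
remove all four of these steps. With as many non-empty blocks as
vertices, there is only one partition. The two problems are then the
same problem, and a perfect fit must copy the adjacency matrices. The
original proof is already short, so the saving is modest in absolute
terms. What remains, however, uses no property of complete graphs, and
this lets us handle empty blocks, on which the original reduction
fails. Both of our theorems rely only on the \np-completeness of the
clique and Hamiltonian cycle problems \citep{karp}.

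\section{Preliminaries}

Let $G=(V,E)$ be a simple graph with adjacency matrix $\mathbf{A}$. An
SBM with $B$ blocks consists of an assignment $b\colon V\to[B]$ and a
matrix $\mathbf{\Theta}\in[0,1]^{B\times B}$. With $0^0=1$, it gives
$G$ the likelihood
\[
P(G\mid\mathbf{\Theta},b)=\prod_{u\ne v}
\theta_{b(u)b(v)}^{A_{uv}}\bigl(1-\theta_{b(u)b(v)}\bigr)^{1-A_{uv}} .
\]
In the directed model the pairs are ordered. In the undirected model
they are unordered and $\mathbf{\Theta}$ is symmetric. Both theorems
below hold in both models: in the directed one, read each edge as two
opposite arcs.

\section{Problem Definition}

Consider graphs $G_k=(V_k,E_k)$ for $k\in[n]$, with adjacency matrices
$\mathbf{A}_k$ and SBMs $(\mathbf{\Theta}_k,b_k)$ on $B_k$ blocks. The
SBMs \emph{share $s$ blocks} if there are injections
$\sigma_k\colon[s]\to[B_k]$ for which the $n$ matrices
$\bigl(\theta^k_{\sigma_k(i)\sigma_k(j)}\bigr)_{i,j\in[s]}$ are equal.
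The objective is
\[
\LLH=\log\prod_{k=1}^n P(G_k\mid\mathbf{\Theta}_k,b_k)\le 0 .
\]

\begin{problem}[\ssbm]
Given the graphs, the numbers $B_k$, and $s$, maximize $\LLH$ over all
SBMs that share $s$ blocks.
\end{problem}

\begin{problem}[\fixed]
Solve the same problem with the assignments $b_k$ prescribed in the
input.
\end{problem}

Call a solution \emph{perfect} if $\LLH=0$. A product of probabilities
is $1$ exactly when each factor is $1$, so a solution is perfect if and
only if
\begin{equation}\label{eq:perfect}
\theta^k_{b_k(u)b_k(v)}=A^k_{uv}
\qquad\text{for all $k$ and all distinct $u,v\in V_k$.}
\end{equation}
For $\alpha\ge1$, an \emph{$\alpha$-approximation} is an algorithm that
always returns a solution with $\LLH\ge\alpha\OPT$, where $\OPT$ is the
maximum of $\LLH$.

\begin{theorem}[\citealp{kumpulainen}]\label{thm:main}
Already for $n=2$, both \ssbm and \fixed are \np-hard, and neither has
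a polynomial-time $\alpha$-approximation for any $\alpha\ge1$ unless
$\poly=\np$.
\end{theorem}

As in the original proof, we take blocks to be non-empty here. The next
section lifts this assumption.

\begin{proof}
To decide whether a graph $G$ has a clique of size $s\le|V(G)|$, take
$G_1=G$, $G_2=K_s$, and $B_k=|V_k|$. Every block is then a single
vertex, so this instance of \ssbm is also an instance of \fixed. Name
each block after its vertex. Eq.~\ref{eq:perfect} now says that
$\mathbf{\Theta}_k=\mathbf{A}_k$ off the diagonal; the diagonals are
free, and we may set them to $0$. Since all $s$ blocks of $G_2$ must be
shared,
\begin{equation}\label{eq:induced}
\text{a perfect solution exists}\iff
\text{$G_1$ has an induced copy of $G_2$.}
\end{equation}
As $\alpha\cdot0=0$, an $\alpha$-approximation returns a perfect
solution whenever one exists. Testing Eq.~\ref{eq:perfect} on its
output therefore decides the clique problem. The case $\alpha=1$ gives
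\np-hardness.
\end{proof}

\section{Empty Blocks}

The formal definition of \citet{kumpulainen} does not ask $b_k$ to be
onto, but their proof needs this when it counts at least one vertex per
shared block. The distinction matters. Their instance consists of a
graph $G_1$ on $N$ vertices and $G_2=K_N$, with $N$ blocks each. If
blocks may be empty, we can separate all vertices of $G_1$, place all
of $K_N$ in one block, and take
$\mathbf{\Theta}_1=\mathbf{\Theta}_2=\mathbf{A}_1+\mathbf{I}$. This
solution of \ssbm is perfect whatever $G_1$ is. The same collapse
occurs with $K_s$.

The remedy is to choose graphs for which Eq.~\ref{eq:perfect} itself
keeps the vertices apart.

\begin{theorem}\label{thm:empty}
Theorem~\ref{thm:main} holds whether or not blocks may be empty.
\end{theorem}

\begin{proof}
We decide whether a graph $H$ on $N$ vertices has a Hamiltonian cycle.
We may assume that all its degrees are at least two. Let $G_1$ be $H$
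with each edge subdivided once, and let $G_2$ be the cycle of length
$s=2N$. Set $B_k=|V_k|$, so that $B_1\ge B_2=s$. For \fixed, prescribe
one vertex per block.

Suppose that a perfect solution puts two vertices in one block. By
Eq.~\ref{eq:perfect} they have the same neighbors, apart from each
other. Their degrees are at least two, so they lie on a triangle if
they are adjacent, and on a $4$-cycle if not. Neither $G_1$ nor $G_2$
has such a cycle. Hence a perfect solution has exactly one vertex per
block, and Eq.~\ref{eq:induced} holds as before.

The cycles of $G_1$ are the subdivided cycles of $H$. They have no
chords, because every edge of $G_1$ has an end of degree two. Thus a
perfect solution exists if and only if $H$ has a cycle of length $N$,
and an $\alpha$-approximation again decides this.
\end{proof}

The Hamiltonian cycle problem is \np-complete on planar cubic graphs
\citep{gjt}. The same proof therefore gives hardness when $G_1$ and
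$G_2$ are planar and bipartite, with degrees at most three.

\section{Related Work}

The SBM goes back to \citet{holland}. The closest work is that of
\citet{kumpulainen}, which contains the only earlier proof of
Theorem~\ref{thm:main} known to us. The reduction from cliques, the
choice $B_k=|V_k|$, the use of adjacency matrices as parameters, and
the gap at $0$ are all theirs. We contribute the shorter analysis and
the treatment of empty blocks.

\textbf{Sharing.}\;
\citet{gomes} study a joint SBM for unaligned graphs. The joint models
of \citet{chabert} let a block be absent from some of the networks, so
empty blocks are a natural case to cover.

\textbf{Inferring.}\;
Vertices with identical ties to all others are \emph{structurally
equivalent} in the sense of \citet{lorrain}. The proof of
Theorem~\ref{thm:empty} uses the classical idea that an exact block
model can merge only such vertices.

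\textbf{Comparing Graphs.}\;
The right side of Eq.~\ref{eq:induced} is the induced subgraph
isomorphism problem; see \citet{hanaka} for recent work and references.
Subdividing edges to turn cycles into induced cycles is a folklore
device.

\section{Conclusions}

We showed that the hardness of fitting shared SBMs follows from one
observation: with one vertex per block, a perfect fit is an induced
subgraph isomorphism. Counting forces such blocks when they must be
non-empty, and the absence of short cycles forces them in general.

These instances have as many blocks as vertices. It would be
interesting to know how well \ssbm can be approximated when the number
of blocks is a small constant.

\end{document}
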